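# Minimal Trials for Interventional Markov Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

To predict an outcome under treatment, one must fill in a table with a row for each configuration, or stratum, of the covariates in the interventional Markov boundary. Triantafillou, Jabbari and Cooper use observational data for this table when it is identifiable, and otherwise estimate each row from a trial. We determine how many rows a trial must supply. We assume discrete pre-treatment covariates, a binary treatment and outcome, a known semi-Markovian graph and a known observational distribution. For every model with strictly positive mechanisms, the least number of strata that each arm must enroll is an integer read off the graph. It can be 1 for a table with $2^n$ rows, none of them identifiable. Unless the whole table is identifiable, however, the outcomes recorded in the observational data reduce this number by a factor of at most the bidirected distance between treatment and outcome. The factor is below 2 if all covariates have at least three levels. Both bounds are sharp. We also characterize the exclusion criteria that observational data can make up for.

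## 1 Introduction

Choosing a treatment for a patient requires a model of the outcome $Y$ under treatment $X$, given covariates $\mathbf V$. Triantafillou et al. (2021) call the minimal set of variables in this model the interventional Markov boundary (IMB). They call its identifiable counterparts causal Markov boundaries (CMBs). Their method, FindIMB, averages over two kinds of hypotheses. If the IMB is a CMB, it pools observational and experimental data. If not, it estimates each row of the table from the trial patients in that row.

In the second case, a row without trial patients stays at its prior. Such rows are common, since trials are small and have exclusion criteria. We ask how far this can be improved: *which strata must a trial enroll so that observational data can supply the others?*

We grant the analyst the graph $\mathcal G$ and the exact observational distribution. Our lower bounds therefore also apply to methods that, like FindIMB, have less information. Our upper bounds use this knowledge.

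| Information used outside the trial | Strata needed per arm | Binary chain (Example 3.2) |
|---|---|---|
| None (row-by-row estimation) | all | $2^n$ |
| $\mathcal G$ and $P(\mathbf V,X)$ | $b(\mathcal G)$ | $n+1$ |
| $\mathcal G$ and $P(\mathbf V,X,Y)$ | $d(\mathcal G)$ | $1$ |

*Table 1: The quantities studied in this paper.*

We prove three results, each valid for every model with strictly positive mechanisms.

- The last two rows of Table 1 are exact, with $b$ and $d$ defined graphically (Theorem 3.5).
- If the table is not identifiable, then $b/d$ is at most the bidirected distance from $X$ to $Y$. It is below 2 if all covariates have at least three levels (Theorem 3.6).
- Observational data make up for a list of exclusion criteria exactly when a graphical condition holds (Theorem 3.8).

Section 4 constructs a trial that attains $d(\mathcal G)$.

## 2 Preliminaries

Let $\mathcal G$ be a semi-Markovian causal graph over $\mathbf V\cup\{X,Y\}$. Sets of variables are in bold. A set is *connected* if the bidirected edges inside it connect it. The district $Dis(Y)$ is the largest connected set containing $Y$.

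A *model* on $\mathcal G$ has independent finite latent variables $\mathbf U$ and a mechanism $p_A(a\mid pa_A,\mathbf u_A)$ for each observed variable $A$. Two observed variables may share a latent parent only if a bidirected edge joins them. The model is *positive* if all its mechanisms are strictly positive.

**Assumption 2.1.** $X$ and $Y$ are binary, $Y$ is the only child of $X$, and $Y$ has no children. Each covariate $A$ has levels $0,\dots,m_A-1$, with $m_A\ge2$. The true model is positive.

We write $P$ for the observational distribution. For a set $\mathbf S$ of observed variables, let $Q[\mathbf S]=E_{\mathbf u}\prod_{A\in\mathbf S}p_A$. We use two facts from Tian and Pearl (2002, 2003).

- **(F1)** If $A\in\mathbf S$ has no child in $\mathbf S$, then $\sum_aQ[\mathbf S]=Q[\mathbf S\setminus A]$.
- **(F2)** If $\mathbf S$ splits into $\mathbf S_1$ and $\mathbf S_2$ with no bidirected edge between them, then $Q[\mathbf S]=Q[\mathbf S_1]Q[\mathbf S_2]$. If also $Q[\mathbf S]>0$, both factors are positive and can be computed from $Q[\mathbf S]$.

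Let $\mathbf C$ be the set of covariates joined to $Y$ by a bidirected path that avoids $X$. For $\mathbf S\subseteq\mathbf C$, put
$$N(\mathbf S)=\big(\mathbf S\cup Pa(\mathbf S\cup Y)\big)\setminus X,\qquad \mathbf W=N(\mathbf C).$$
The graphical IMB is $\mathbf W\cup X$. A *stratum* is a configuration $\mathbf w$ of $\mathbf W$. By (F2),
$$\mu_x(\mathbf w):=P(Y=1\mid do(x),\mathbf v)=\frac{Q[\mathbf C\cup Y]\big|_{Y=1,X=x}}{Q[\mathbf C]}\tag{1}$$
depends on $\mathbf v$ only through $\mathbf w$. We call $\mu_x$ the *table* of arm $x$.

The table is identifiable exactly when $X\notin Dis(Y)$ (Tian and Pearl, 2002). Under faithfulness, this is the case in which the IMB is a CMB.

## 3 Sufficient trials

### 3.1 Definition and a first example

Suppose that arm $x$ samples patients from the observational population within each stratum of a set $\mathcal E$. With enough patients, it reveals $\mu_x$ on $\mathcal E$. By (1), it reveals nothing further once $P(\mathbf V)$ is known.

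**Definition 3.1.** $\mathcal E$ is *sufficient* for arm $x$ if every model on $\mathcal G$ with the true $P$ and the true values of $\mu_x$ on $\mathcal E$ has the true table $\mu_x$. It is *sufficient without observational outcomes* if this holds with $P(\mathbf V,X)$ in place of $P$.

**Example 3.2 (chain).** Let $X\to Y$ and $X\leftrightarrow A_1\leftrightarrow\dots\leftrightarrow A_n\leftrightarrow Y$. The case $n=2$ is Fig. 1 of Triantafillou et al. (2021). Here $\mathbf W=\mathbf V$ and the table is not identifiable. Dropping any one covariate leaves a backdoor set, so
$$\sum_{a_i}P(\mathbf v)\,\mu_x(\mathbf v)=P(\mathbf v_{-i})\,P(Y=1\mid x,\mathbf v_{-i}).$$
For binary covariates, these equations link every pair of adjacent vertices of the cube $\{0,1\}^n$. Any single stratum is therefore sufficient.

### 3.2 Characterization

In a general graph, the rows are also linked by constraints that do not come from backdoor sets. The next two definitions count the rows that all the constraints together leave open.

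**Definition 3.3.** A *sink* of $\mathbf S\subseteq\mathbf C$ is a member of $\mathbf S$ with no child in $\mathbf S\cup Y$. A *cluster* is a set $\mathbf T\subseteq\mathbf C$, possibly empty, such that $\mathbf T\cup Y$ is connected. A cluster $\mathbf T$ is *hedged* if there is a set of covariates $\mathbf F\supseteq\mathbf T$ such that

1. $\mathbf F\cup\{X,Y\}$ is connected, and
2. every member of $\mathbf F\setminus\mathbf T$ has a child in $\mathbf F\cup\{X,Y\}$.

A union of clusters is a cluster, and each of its sinks is a sink of one of them. So for $\mathbf B\subseteq\mathbf W$ there is a largest cluster $T(\mathbf B)$ whose sinks all lie in $\mathbf B$.

**Definition 3.4.** A set $\mathbf B\subseteq\mathbf W$ is *basic* if $\mathbf B\subseteq N(T(\mathbf B))$. It is *free* if, in addition, $T(\mathbf B)$ is hedged. A stratum is basic or free if its support $\{A:w_A\ne0\}$ is. Let $b(\mathcal G)$ and $d(\mathcal G)$ be the numbers of basic and free strata.

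Proofs of all theorems are in the supplement.

**Theorem 3.5.** *Under Assumption 2.1, the smallest sufficient set for either arm has exactly $d(\mathcal G)$ strata. The smallest set that is sufficient without observational outcomes has exactly $b(\mathcal G)$ strata.*

The lower bound holds at every positive model, even if $\mathcal E$ is chosen with knowledge of that model. The competing model that we construct is positive and has the same table in the other arm. Its distributions can be made arbitrarily close to the true ones, so assuming faithfulness does not help.

The next theorem limits the possible savings.

**Theorem 3.6.** *Under Assumption 2.1, if $X\notin Dis(Y)$ then $d(\mathcal G)=0$. Otherwise, let $\ell$ be the number of edges on a shortest bidirected path from $X$ to $Y$, and let every covariate have at least $m\ge2$ levels. Then no entry $\mu_x(\mathbf w)$ is determined by $P$, and*
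$$d(\mathcal G)\ \ge\ \prod_{A\in\mathbf W}(m_A-1),\qquad\quad \frac{b(\mathcal G)}{d(\mathcal G)}\ \le\ \sum_{j=0}^{\ell-1}\frac1{(m-1)^{j}}.\tag{2}$$
*For all $\ell\ge1$ and $m\ge2$, the chain with $\ell-1$ covariates of $m$ levels attains both bounds.*

The sum equals $\ell$ for $m=2$ and is less than $(m-1)/(m-2)\le2$ for $m\ge3$. It does not depend on the number of covariates or on the directed edges.

Thus, when the table is identifiable, observational outcomes replace the whole trial. When it is not, and every covariate has at least three levels, they cannot halve the number of strata. The exponential saving in Example 3.2 comes from the graph and the covariate distribution.

### 3.3 Exclusion criteria

Eligibility is usually decided one covariate at a time, so that $\mathcal E=\prod_{A\in\mathbf W}\mathcal E_A$ for nonempty sets of levels $\mathcal E_A$. Criteria on covariates outside $\mathbf W$ remove no stratum.

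For $\mathbf S\subseteq\mathbf C$, let $\mathbf S^\circ$ be the largest cluster inside $\mathbf S$.

**Definition 3.7.** Suppose $X\in Dis(Y)$. A *gate* is a sink $A$ of $\mathbf C$ such that $(\mathbf C\setminus A)^\circ$ is not hedged.

A gate lies on every bidirected path from $X$ to $Y$, since otherwise $\mathbf F=(\mathbf C\setminus A)^\circ$ would satisfy Definition 3.3. Conversely, a covariate that lies on every such path and has no child in $Dis(Y)$ is a gate. The collider of the m-bias graph is an example. A parent of $Y$ is never a gate.

**Theorem 3.8.** *Under Assumption 2.1, suppose $X\in Dis(Y)$. Then $\prod_A\mathcal E_A$ is sufficient if and only if every restricted covariate in $\mathbf W$ is a gate and has exactly one level excluded.*

## 4 Completing the table from a minimal trial

Call $\mathbf S$ *reachable* if it can be obtained from $\mathbf C$ by repeatedly deleting a sink or replacing the current set by its largest cluster. Fix an arm $x$. For each reachable $\mathbf S$, introduce an unknown function $g_{\mathbf S}$ of $N(\mathbf S)$, and impose
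$$\sum_a g_{\mathbf S}=g_{\mathbf S\setminus A}\quad\text{for each sink }A\text{ of }\mathbf S,\tag{3}$$
$$g_{\mathbf S}=g_{\mathbf S^\circ}\,Q[\mathbf S\setminus\mathbf S^\circ],\tag{4}$$
$$g_{\mathbf S}=Q[\mathbf S\cup Y]\big|_{Y=1,X=x}\quad\text{if }\mathbf S\text{ is a cluster that is not hedged.}\tag{5}$$
This system is linear, and its coefficients can be computed from $P$ (Lemma S2).

> **Algorithm 1: CompleteTable**
>
> **Input:** $\mathcal G$, $P$, an arm $x$, and a number $k$ of patients per stratum.
>
> 1. Solve (3)–(5). The resulting functions $g_{\mathbf C}/Q[\mathbf C]$ form an affine space $\mathcal A$ of dimension $d=d(\mathcal G)$.
> 2. Write a basis of the direction space of $\mathcal A$ as a matrix with one row per stratum. Let $\mathcal E$ index $d$ rows whose determinant is largest in absolute value.
> 3. Assign treatment $x$ to $k$ independently sampled patients in each stratum of $\mathcal E$.
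> 4. Return the member of $\mathcal A$ that equals the observed frequency of $Y=1$ on each stratum of $\mathcal E$.

**Theorem 4.1.** *Under Assumption 2.1:*

*(a) Algorithm 1 is well defined. Its estimate of every entry $\mu_x(\mathbf w)$ is unbiased and has variance at most $d(\mathcal G)/(4k)$.*

*(b) Fix the latent variables and their state spaces. For Lebesgue-almost all parameter values, the free strata form a sufficient set.*

By (b), a smallest design can almost always be chosen from the graph alone.

## 5 Related work

**Markov boundaries.** The setting and the rule of pooling all or nothing are due to Triantafillou et al. (2021). Their later work (2023) allows the trial to record fewer covariates. We restrict the patients that it enrolls.

**Identifiability.** Definition 3.3 adapts the hedge of Shpitser and Pearl (2006), and the cancellation of signs along a tree in Lemma S4 comes from their parity counterexamples. Their completeness theorem, like its extension to experiments (Lee et al., 2019), exhibits some pair of indistinguishable models. We need every direction of ambiguity at every positive model.

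**Nested Markov models.** The closest technical work is Evans (2018). He shows that a discrete latent variable model has the same dimension as its nested Markov model, by perturbing mechanisms along connected sets near the uniform distribution. Our reachable clusters and basic sets correspond to the intrinsic and parameterizing sets that contain $Y$ in the graph without $X$. The count $b(\mathcal G)$ and the induction in Lemma S5 follow that parameterization (Evans and Richardson, 2019). We add exact perturbations, at any positive model, that move the table while holding $P$ fixed. We also add the sharp inequality (2) and the consequences for enrollment.

**Generalizing trials.** Bareinboim and Pearl (2013) and Correa et al. (2019) give graphical conditions for carrying experimental results to another population. They do not count the strata that must be enrolled. Kallus et al. (2018) extrapolate beyond the support of a trial through a parametric model of the confounding bias. We use the graph in place of such a model.

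**Bounds and design.** Ilse et al. (2021) exploit inequalities between observational and experimental distributions. Maringgele and Etesami (2026) choose experiments to tighten bounds on a causal query. Step 2 of Algorithm 1 is the standard construction of a barycentric spanner (Awerbuch and Kleinberg, 2008).

## 6 Examples

Table 2 evaluates our quantities on three graphs of Triantafillou et al. (2021), with binary covariates. In none of them is the IMB a CMB.

| Graph | Strata | $b$ | $d$ | Gates |
|---|---|---|---|---|
| m-bias graph | 2 | 2 | 1 | the collider |
| Their Fig. 1 | 4 | 3 | 1 | both covariates |
| Their Fig. 2 | 16 | 13 | 8 | none |

*Table 2: Exact requirements for three graphs.*

In their Fig. 2, the sets that are not basic are $\{A\}$, $\{C\}$ and $\{A,C\}$. The sets that are basic but not free are $\emptyset$, $\{B\}$, $\{B,C\}$, $\{D\}$ and $\{A,D\}$. A well-chosen half of the strata is sufficient, but no half defined by an exclusion criterion is.

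## 7 Discussion

Observational data can supply almost all of a table that they do not identify. Theorem 3.5 gives the exact amount, and Theorem 3.6 gives the largest share that can be credited to observational outcomes.

Our lower bounds concern exact identification and do not measure how wide the remaining ambiguity is. Our upper bounds need the correct graph and treat $P$ as known. Algorithm 1 is not computationally efficient, and it may select rare strata. Accounting for error in $P$ and for recruitment costs remains open.

---

# Supplementary Material

## Proofs

Assumption 2.1 is in force throughout.

**Definition S1.** A set $\mathbf S\subseteq\mathbf C$ is *closed* if it contains every cluster whose sinks all lie in $\mathbf S$. For a cluster $\mathbf T$, let $\Phi_{\mathbf T}$ be the space of functions of $N(\mathbf T)$ that sum to zero along each sink of $\mathbf T$.

The space $\Phi_{\mathbf T}$ is spanned by *products* $\prod_{A\in N(\mathbf T)}\varphi_A(a)$ in which $\sum_a\varphi_A(a)=0$ for each sink $A$. For a stratum $\mathbf w$ with support $\mathbf B$, we write $T(\mathbf w)=T(\mathbf B)$.

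**Lemma S2.**

*(a) Let $\mathbf T$ be a cluster. A set $\mathbf B$ is basic with $T(\mathbf B)=\mathbf T$ if and only if $\mathbf T$ is closed and $\mathrm{sinks}(\mathbf T)\subseteq\mathbf B\subseteq N(\mathbf T)$. For closed $\mathbf T$, exactly $\dim\Phi_{\mathbf T}$ basic strata have $T(\mathbf w)=\mathbf T$.*

*(b) A cluster is reachable if and only if it is closed.*

*(c) For reachable $\mathbf S$, the functions $Q[\mathbf S]$ and $Q[\mathbf S\setminus\mathbf S^\circ]$ are positive and computable from $P(\mathbf V)$. If a closed cluster $\mathbf T$ is not hedged, then $Q[\mathbf T\cup Y]$ is computable from $P$.*

*Proof.* (a) Suppose the sinks of a cluster $\mathbf T'$ lie in $T(\mathbf B)$. Then every sink of $\mathbf T'\cup T(\mathbf B)$ is a sink of $T(\mathbf B)$, and so lies in $\mathbf B$. Hence $\mathbf T'\subseteq T(\mathbf B)$, and $T(\mathbf B)$ is closed. This gives the forward direction.

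For the converse, the sinks of $\mathbf T$ lie in $\mathbf B$, so $\mathbf T\subseteq T(\mathbf B)$. A sink of $T(\mathbf B)$ lies in $\mathbf B\subseteq N(\mathbf T)$. It is not in $N(\mathbf T)\setminus\mathbf T$, whose members have a child in $\mathbf T\cup Y$. So all sinks of $T(\mathbf B)$ lie in $\mathbf T$, and closedness gives $T(\mathbf B)=\mathbf T$.

The number of strata and the dimension are both a product over $A\in N(\mathbf T)$, with factor $m_A-1$ for sinks and $m_A$ otherwise.

(b) The set $\mathbf C$ is closed. Let $\mathbf S$ be closed. A cluster with sinks in $\mathbf S^\circ$ lies in $\mathbf S$, hence in $\mathbf S^\circ$. If $A$ is a sink of $\mathbf S$, a cluster with sinks in $\mathbf S\setminus A$ lies in $\mathbf S$. It cannot contain $A$, which would be one of its sinks. Thus both moves preserve closedness.

Conversely, let $\mathbf T$ be a closed cluster and let $\mathbf S\supsetneq\mathbf T$ be reachable. If $\mathbf S$ is not a cluster, pass to $\mathbf S^\circ\supseteq\mathbf T$. If it is, closedness of $\mathbf T$ gives it a sink outside $\mathbf T$, which we delete. Starting from $\mathbf C$, this process ends at $\mathbf T$.

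(c) By (F2), $Q[\mathbf C]$ is computable from $Q[\mathbf V]=P(\mathbf V)>0$. Applying (F1) or (F2) at each move proves the first claim.

For the second, start from $\mathbf K=\mathbf V\cup\{X,Y\}$, where $Q[\mathbf K]=P$. Repeatedly replace $\mathbf K$ by its connected component containing $Y$, or delete a covariate outside $\mathbf T$ that has no child in $\mathbf K$. Throughout, $\mathbf K\supseteq\mathbf T\cup Y$, and $Q[\mathbf K]$ is positive and computable.

When no step shrinks $\mathbf K$, it is connected and every covariate in $\mathbf K\setminus\mathbf T$ has a child in it. Since $\mathbf T$ is not hedged, $X\notin\mathbf K$. Then $\mathbf K\setminus Y$ is a cluster with sinks in $\mathbf T$, so it equals $\mathbf T$. ∎

**Lemma S3.** *If $\sum_{\mathbf T}\varphi_{\mathbf T}\,Q[\mathbf C\setminus\mathbf T]=0$, where $\mathbf T$ ranges over closed clusters and $\varphi_{\mathbf T}\in\Phi_{\mathbf T}$, then every $\varphi_{\mathbf T}$ is zero.*

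*Proof.* For reachable $\mathbf S$, put $H_{\mathbf S}=\sum_{\mathbf T\subseteq\mathbf S}\varphi_{\mathbf T}Q[\mathbf S\setminus\mathbf T]$. Let $A$ be a sink of $\mathbf S$, and sum each term over $a$.

- If $A\in\mathbf T$, then $A$ is a sink of $\mathbf T$ and $Q[\mathbf S\setminus\mathbf T]$ does not depend on $a$. The term sums to zero.
- If $A\notin\mathbf T$, then $\varphi_{\mathbf T}$ does not depend on $a$, and (F1) applies to the other factor.

Hence $\sum_aH_{\mathbf S}=H_{\mathbf S\setminus A}$. Every cluster in $\mathbf S$ lies in $\mathbf S^\circ$, so (F2) gives $H_{\mathbf S}=H_{\mathbf S^\circ}Q[\mathbf S\setminus\mathbf S^\circ]$.

Thus $H_{\mathbf C}=0$ implies $H_{\mathbf S}=0$ for all reachable $\mathbf S$. If $\mathbf T$ were minimal with $\varphi_{\mathbf T}\neq0$, it would be reachable by Lemma S2(b) and have $H_{\mathbf T}=\varphi_{\mathbf T}\ne0$. ∎

We now construct the competing models. An *elementary direction* on a cluster $\mathbf T$ is a function of $\mathbf w$ of the form
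$$\frac1{Q[\mathbf C]}\;E_{\mathbf u}\Big[f_Y\prod_{A\in\mathbf T}f_A\prod_{A\in\mathbf C\setminus\mathbf T}p_A\Big].\tag{S1}$$
Here $f_Y$ is a real function of $Pa(Y)\setminus X$. Each $f_A$ is a real function of the arguments of $p_A$, with $\sum_af_A=0$ when $A$ is a sink of $\mathbf T$.

For a product $\varphi\in\Phi_{\mathbf T}$, the function $\varphi\,Q[\mathbf C\setminus\mathbf T]/Q[\mathbf C]$ is an elementary direction. To see this, absorb the factor of each member of $N(\mathbf T)\setminus\mathbf T$ into the factor of one of its children in $\mathbf T\cup Y$.

**Lemma S4.** *Let $h$ be a finite sum of elementary directions, and fix an arm $x_0$. For all sufficiently small $\theta$, there is a positive model on $\mathcal G$ with the true $P(\mathbf V,X)$ and the true $\mu_{1-x_0}$, whose table in arm $x_0$ is $\mu_{x_0}+\theta h$. If all the clusters involved are hedged, the model can be chosen to have the true $P$.*

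*Proof.* We separate the treatment $x'$ that a patient would naturally take from the treatment $x$ that acts on $Y$:
$$\Gamma(\mathbf v,x',x)=E_{\mathbf u}\Big[p_Y(1\mid x,\cdot)\;p_X(x'\mid\cdot)\prod_{A\in\mathbf V}p_A\Big].$$
Then
$$P(\mathbf v,x,Y=1)=\Gamma(\mathbf v,x,x),\qquad P(\mathbf v)\mu_x(\mathbf w)=\sum_{x'}\Gamma(\mathbf v,x',x).\tag{S2}$$

Let $\mathbf K\subseteq\mathbf V\cup X$, with $\mathbf K\cup Y$ connected. A *term* on $\mathbf K$ is the expression for $\Gamma$ with the factor of each $A\in\mathbf K\cup Y$ replaced by a real function $f_A$ of the same arguments. The term is *balanced* if $\sum_af_A=0$ for every $A\in\mathbf K$.

*Step 1: we can add $\theta$ times any finite sum of balanced terms to $\Gamma$ without changing $P(\mathbf V,X)$.*

For the $j$-th term, choose a bidirected spanning tree of $\mathbf K_j\cup Y$. Give each tree edge a new independent uniform latent sign, shared by its two endpoints. Let $\sigma^j_A$ be the product of the signs on the edges of this tree at $A$. For $\mathbf J\subseteq\mathbf K_j\cup Y$, the product $\prod_{A\in\mathbf J}\sigma_A^j$ has mean zero if a tree edge leaves $\mathbf J$. Otherwise $\mathbf J$ is empty or all of $\mathbf K_j\cup Y$, and the product equals 1. Define
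$$p'_A=p_A+\eta\sum_{j:\,A\in\mathbf K_j}\sigma^j_Af^j_A\quad(A\ne Y),$$
$$p'_Y(1\mid\cdot)=p_Y(1\mid\cdot)+\theta\sum_j\eta^{-|\mathbf K_j|}\sigma_Y^jf_Y^j,$$
with $p'_Y(0\mid\cdot)=1-p'_Y(1\mid\cdot)$. For a small fixed $\eta>0$ and all small $\theta$, these are positive mechanisms.

Expand their product and average over the signs. A monomial survives only if each index $j$ is used by none or all of $\mathbf K_j\cup Y$. Every such set contains $Y$, so at most one index is used. The new $\Gamma$ is therefore exactly the old one plus $\theta$ times the sum of the terms. The product defining $P(\mathbf V,X)$ has no factor for $Y$, so there no index survives.

*Step 2: balance is not needed at covariates that have a child in $\mathbf K\cup Y$.*

Let $A\in\mathbf K$ be a covariate with a child $A'\in\mathbf K\cup Y$. For each level $c$ of $A$, pick a level $c^+\ne c$. Then
$$f_A(a,\cdot)\,f_{A'}=\sum_c\Big[f_A(c,\cdot)\big(1_{a=c}-1_{a=c^+}\big)\Big]\Big[1_{a=c}\,f_{A'}\Big].$$
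The first bracket sums to zero over $a$. The second is a valid factor for $A'$, because $A$ is a parent of $A'$. It sums to zero over the levels of $A'$ if $f_{A'}$ did. Applying this identity to each such covariate in turn writes the term as a finite sum of balanced terms.

*Step 3: choosing the terms.*

Given a direction (S1), put
$$R(\mathbf v,x')=E_{\mathbf u}\Big[f_Y\;p_X(x'\mid\cdot)\prod_{A\in\mathbf T}f_A\prod_{A\in\mathbf V\setminus\mathbf T}p_A\Big].$$
Then $I=1_{x=x_0}R(\mathbf v,x')$ is a term on $\mathbf T$ to which Step 2 applies. No latent variable is shared by $\mathbf C\cup Y$ and $\mathbf V\setminus\mathbf C$, so $\sum_{x'}R/P(\mathbf v)$ equals (S1). Adding $\theta I$ for each direction in $h$ proves the first claim, by (S2).

Now suppose $\mathbf T$ is hedged, with $\mathbf F$ as in Definition 3.3. Form a term on $\mathbf F\cup X$. Keep the factors of $I$ on $\mathbf T\cup Y$, take $f_A=p_A$ on $\mathbf F\setminus\mathbf T$, and take
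$$f_X=p_X(x_0\mid\cdot)\big(1_{x'=x_0}-1_{x'\neq x_0}\big).$$
The factor $f_X$ sums to zero. Every covariate in $\mathbf F$ with no child in $\mathbf F\cup\{X,Y\}$ is a sink of $\mathbf T$. So Step 2 applies to this term, whose value is
$$I'=1_{x=x_0}\,R(\mathbf v,x_0)\big(1_{x'=x_0}-1_{x'\ne x_0}\big).$$
We have $I'=I$ when $x'=x$, and $\sum_{x'}I'=0$. By (S2), adding $\theta(I-I')$ changes the tables exactly as adding $\theta I$ does, and leaves $P$ unchanged. ∎

Let $L$ be the sum of the spaces $\Phi_{\mathbf T}\,Q[\mathbf C\setminus\mathbf T]/Q[\mathbf C]$ over hedged closed clusters. Let $L^+$ be the sum over all closed clusters. By Lemmas S2(a) and S3,
$$\dim L=d(\mathcal G),\qquad\dim L^+=b(\mathcal G).$$

**Lemma S5.** *As $g$ ranges over the solutions of (3)–(5), the function $g_{\mathbf C}/Q[\mathbf C]$ ranges over exactly $\mu_x+L$. Every model with the true $P$ has its table in $\mu_x+L$. Every model with the true $P(\mathbf V,X)$ has its table in $\mu_x+L^+$.*

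*Proof.* By (F1), (F2) and Lemma S2, each model with the true $P$ gives a solution of the same system, namely its own functions $Q[\mathbf S\cup Y]|_{Y=1,X=x}$.

Let $(h_{\mathbf S})$ solve the homogeneous system, and suppose $h_{T(\mathbf w)}(\mathbf w)=0$ for every free stratum $\mathbf w$. We show by induction on $|\mathbf S|$ that every $h_{\mathbf S}$ is zero.

- If $\mathbf S$ is not a cluster, this follows from (4).
- If $\mathbf S$ is a cluster that is not hedged, it follows from (5).
- If $\mathbf S$ is a hedged cluster, then $h_{\mathbf S}$ sums to zero along each sink, by (3). By Lemma S2(a) and (b), it vanishes whenever all sinks are nonzero. Induction on the number of sinks equal to 0 gives $h_{\mathbf S}=0$.

The homogeneous solution space therefore has dimension at most $d(\mathcal G)$. Its image under $(h_{\mathbf S})\mapsto h_{\mathbf C}/Q[\mathbf C]$ contains $L$, by Lemma S4. So the image equals $L$.

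For the last claim, drop (5), use all basic strata, and treat every cluster as in the third case. ∎

**Proof of Theorem 3.5.** By Lemmas S4 and S5, $\mathcal E$ is sufficient if and only if no nonzero member of $L$ vanishes on $\mathcal E$. Equivalently, the rows indexed by $\mathcal E$ in a basis matrix of $L$ have rank $d(\mathcal G)$. The least number of such rows is $d(\mathcal G)$. The same argument with $L^+$ gives $b(\mathcal G)$. ∎

**Proof of Theorem 3.6.** If $X\notin Dis(Y)$, no cluster is hedged, so $d=0$.

Otherwise $\mathbf C$ is closed and is hedged with $\mathbf F=\mathbf C$. Hence $\Phi_{\mathbf C}/Q[\mathbf C]\subseteq L$, which gives the first inequality in (2). For each stratum, some product in $\Phi_{\mathbf C}$ is nonzero there. By Lemma S4, no entry is determined by $P$.

For the second inequality, we map each basic set that is not free to a free set, and then bound the preimages. Let $\rho$ denote bidirected distance from $X$.

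*The map.* Let $\mathbf B$ be basic and not free, and put $\mathbf T=T(\mathbf B)$. Let $r\le\ell$ be the minimum of $\rho$ on $\mathbf T\cup Y$. Choose a shortest bidirected path from $X$ to $\mathbf T\cup Y$. Its set $\mathbf D$ of interior vertices lies in $\mathbf C$, and $\rho<r$ on $\mathbf D$.

If $\mathbf D\subseteq N(\mathbf T)$, then $\mathbf F=\mathbf T\cup\mathbf D$ would show that $\mathbf T$ is hedged. So $\mathbf J=\mathbf D\setminus N(\mathbf T)$ is nonempty, and $r\ge2$. Map $\mathbf B$ to $\mathbf B'=\mathbf B\cup\mathbf J$.

The sinks of the cluster $\mathbf T\cup\mathbf D$ lie in $\mathbf B'$, so $\mathbf T\cup\mathbf D\subseteq T(\mathbf B')$. Therefore $\mathbf B'\subseteq N(T(\mathbf B'))$. Also $T(\mathbf B')$ contains a bidirected neighbor of $X$, so it is hedged. Thus $\mathbf B'$ is free.

*The preimages.* Fix $\mathbf B'$. For $2\le s\le\ell$, let $\mathbf T_s$ be the largest cluster inside $\{\rho\ge s\}$ whose sinks lie in $\mathbf B'$. These clusters decrease as $s$ grows.

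Let $\mathbf B$ be a preimage, with $\mathbf T$, $r$ and $\mathbf J$ as above. The sets $\mathbf B$ and $\mathbf B'$ agree on $\{\rho\ge r\}$, which contains $\mathbf T$. Hence $\mathbf T=\mathbf T_r$. Since $\mathbf B\subseteq N(\mathbf T)$ and $\mathbf J$ is disjoint from $N(\mathbf T)$,
$$\mathbf B=\mathbf B'\cap N(\mathbf T_r).$$
So the preimages of $\mathbf B'$ form a nested sequence of at most $\ell-1$ proper subsets of $\mathbf B'$.

There are $\omega(\mathbf B)=\prod_{A\in\mathbf B}(m_A-1)$ strata with support $\mathbf B$. The $j$-th largest preimage omits at least $j$ members of $\mathbf B'$, so it has at most $\omega(\mathbf B')(m-1)^{-j}$ strata. Summing over free sets $\mathbf B'$ gives
$$b-d\le d\sum_{j=1}^{\ell-1}(m-1)^{-j}.$$

*Sharpness.* In the chain with $n=\ell-1$ covariates, the basic sets are $\emptyset$ and the sets $\{A_i,\dots,A_n\}$. Only the full set is free. Hence $d=(m-1)^n$ and $b=\sum_{j=0}^n(m-1)^j$. ∎

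**Proof of Theorem 3.8.** *Sufficiency.* Take a model with the true $P$ whose table is correct on $\mathcal E$. Let $(h_{\mathbf S})$ be the difference between its solution of (3)–(5) and the true one. Then $h_{\mathbf C}=0$ on $\mathcal E$.

For a gate $A$, equation (5) gives $h_{(\mathbf C\setminus A)^\circ}=0$. By (3) and (4), $\sum_ah_{\mathbf C}=0$. Each restricted covariate is a gate with one excluded level. Induction on the number of coordinates at an excluded level now gives $h_{\mathbf C}=0$.

*Necessity.* Let $A\in\mathbf W$ violate the condition, and let $a_0$ be an excluded level. By Lemma S4, it is enough to find a nonzero sum of elementary directions on hedged clusters that vanishes on $\mathcal E$. Recall that $\mathbf C$ is hedged.

- If $A$ is not a sink of $\mathbf C$, take $\varphi/Q[\mathbf C]$, where $\varphi\in\Phi_{\mathbf C}$ is a nonzero product with $\varphi_A=1_{a=a_0}$.
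- If $A$ is a sink with a second excluded level $a_1$, use $\varphi_A=1_{a=a_0}-1_{a=a_1}$ instead.

In the remaining case, $A$ is a sink of $\mathbf C$ and $\mathbf T=(\mathbf C\setminus A)^\circ$ is hedged. Since $\mathbf C\cup Y$ is connected, $\mathbf T\cup A$ is a cluster. It is hedged too, as we see by adding $A$ to $\mathbf F$.

Take the elementary direction on $\mathbf T$ given by a nonzero product $\varphi\in\Phi_{\mathbf T}$. Add the elementary direction on $\mathbf T\cup A$ that has the same factors together with $f_A=1_{a=a_0}-p_A$. The sum is
$$\varphi\;1_{a=a_0}\;Q[\mathbf C\setminus(\mathbf T\cup A)]\big/Q[\mathbf C].$$
It vanishes on $\mathcal E$. It is nonzero because $\varphi$ does not depend on $a$. ∎

**Proof of Theorem 4.1.** (a) Lemma S5 gives $\mathcal A=\mu_x+L$. If $d=0$, there is nothing more to prove. Otherwise the maximal determinant is nonzero, so Step 4 has a unique answer $\hat\mu_x$.

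By Cramer's rule and maximality, row $\mathbf w$ of the basis matrix is a combination of the rows in $\mathcal E$ with coefficients $|\lambda_{\mathbf w,\mathbf e}|\le1$. Hence
$$\hat\mu_x(\mathbf w)-\mu_x(\mathbf w)=\sum_{\mathbf e\in\mathcal E}\lambda_{\mathbf w,\mathbf e}\big(\hat\mu_x(\mathbf e)-\mu_x(\mathbf e)\big).$$
The $d$ errors on the right are independent, with mean zero and variance at most $1/(4k)$.

(b) For a free stratum $\mathbf w$ with $\mathbf T=T(\mathbf w)$, put
$$\varphi_{\mathbf w}=\prod_{A\in\mathrm{sinks}(\mathbf T)}\big(1_{a=w_A}-1_{a=0}\big)\prod_{A\in N(\mathbf T)\setminus\mathrm{sinks}(\mathbf T)}1_{a=w_A}.$$
For fixed $\mathbf T$, these functions form a basis of $\Phi_{\mathbf T}$. Consider the square matrix, indexed by free strata, whose $(\mathbf w,\mathbf w')$ entry is $\varphi_{\mathbf w}Q[\mathbf C\setminus T(\mathbf w)]$ evaluated at $\mathbf w'$. The free strata are sufficient exactly when this matrix is nonsingular. Its determinant is a polynomial in the parameters, so it is enough to find one point where it is nonzero.

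Let each $A\in\mathbf C$ have a positive mechanism $\pi_A(a)$ that ignores all its parents. Row $\mathbf w$ is then a positive multiple of $\varphi_{\mathbf w}\prod_{A\in\mathbf C\setminus N(\mathbf T)}\pi_A$. Remove these multiples and let every $\pi_A(0)$ tend to 1.

The limit matrix has unit diagonal. If its $(\mathbf w,\mathbf w')$ entry is nonzero, then on $\mathbf C$ the stratum $\mathbf w'$ is obtained from $\mathbf w$ by resetting some coordinates to 0. If none is reset, then $T(\mathbf w')=\mathbf T$. In that case both strata vanish outside $N(\mathbf T)$ and agree on it, so $\mathbf w'=\mathbf w$.

Ordering strata by their number of nonzero coordinates in $\mathbf C$ therefore makes the limit matrix triangular. Its determinant is 1, so the original determinant is nonzero near the limit. ∎
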